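# Bayesian Analysis of ODEs with adaptive solvers: failure of convergence and Bayes factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes factor (BF) between an exact ODE model and its fixed step approximation tends to 1 at the order of the solver. In practice, steps are chosen adaptively from a tolerance $\tau$. We study explicit embedded Runge–Kutta pairs of order $p\ge3$ with the standard controller, for analytic equations and in exact arithmetic. We give a condition, at the zeros of the leading term of the error estimate, under which the global error is $O(\tau\log(1/\tau))$ uniformly in the parameter. For scalar equations with one simple interior zero, and a nonzero local error there, the condition is also necessary for convergence, apart from one borderline value. The solver therefore fails to converge on an open set of problems. For example, the Dormand–Prince pair fails on $x'=-x+\theta e^{-10t}$, $x(0)=0$, for every $\theta>0$. If the prior has a bounded density, the parameter moves the mesh and a resonance is excluded, the BF nevertheless tends to 1 at rate $\tau\log(1/\tau)$, with an explicit constant. If the parameter does not move the mesh, the BF need not converge.

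KEYWORDS: Inverse Problems; Bayes Factors; Adaptive Step Size; Runge–Kutta Pairs.

## 1 Introduction

### 1.1 Context and issues

Capistrán, Christen and Donnet (2013) proposed to judge an ODE solver by the Bayes factor between the numerical and the exact statistical model. For a method of order $p$ with fixed step $h$, they found that this factor is $1+O(h^p)$, and they recovered the exact marginal likelihood by regression on $h^p$. Later work turned a bound on the global error into a bound on the expected Bayes factor (Christen et al., 2016, 2017).

Most inference is done with adaptive solvers, which control only an estimate of the local error. Creswell et al. (2023) document the irregular likelihoods that result, and Timonen et al. (2022) propose a correction by importance sampling. To extend the Bayes factor theory to these solvers, one must first know whether they converge as $\tau\to0$.

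The known answers depend on the leading coefficient $\psi$ of the error estimate. If $\psi$ does not vanish along the solution, the error is asymptotically proportional to $\tau$ (Stetter, 1980; Higham, 1991). Stuart (1997) proves almost sure convergence under genericity assumptions in dimension at least two, and deterministic convergence for modified controllers. Lamba and Stuart (1998) and Lamba (2000) treat neighbourhoods of equilibria.

In dimension one, solutions cross zeros of $\psi$ in a way that no small perturbation removes. Calvo et al. (1997) observed that such zeros spoil proportionality, and changed the controller to restore it. Aves et al. (1997) showed that spurious fixed points of scalar problems can survive error control.

We analyze the unmodified controller at such zeros, for analytic equations.

* Theorem 1 gives an explicit condition for uniform convergence, in any dimension.
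* Theorem 2 treats scalar equations with one simple interior zero and a nonzero local error there. If the condition fails, other than at its endpoint, the solver does not converge. Neither a large first step nor a specially tuned equation is involved.
* Theorem 3 shows, under a nonresonance condition, that the failures are rarer than any power of $\tau$. This holds among tolerances, and also under a bounded prior density if the parameter moves the mesh.
* Theorem 4 deduces the expansion of the Bayes factor. It covers models in which the solver converges at no parameter value.

The mechanism is simple. Near a zero, placed at $t=0$, the estimate for a step $h$ is approximately proportional to $h^p(bh-t)$. If $b>0$, it vanishes on the line $h=t/b$. A mesh that stays close to this line grows geometrically while reporting negligible errors. Such meshes resemble the canards of singular perturbation theory (Benoît et al., 1981).

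The difficulty is to show that the solver does reach this line, and that it does so rarely. Both facts require that two invariant curves do not coincide. We prove this by complex analysis, an idea that goes back to Ushiki (1980) for saddle connections.

### 1.2 Notation

The data $\mathbf y$ consist of finitely many independent observations
$$y_i\sim\mathcal N\big(f(X_\theta(T_i),\theta),\sigma^2\big),\qquad 0<T_i\le T,$$
where $f$ is a real $C^2$ function and
$$\frac{dX_\theta}{dt}=F(X_\theta,t,\theta),\qquad X_\theta(0)=X_0(\theta)\in\mathbb R^m .$$
The prior is carried by a compact set $\Theta\subset\mathbb R^d$. The noise level $\sigma$ may be a coordinate of $\theta$, bounded away from zero.

We write $X_\theta^\tau$ for the numerical solution. The exact and numerical marginal likelihoods are $P_{\mathbf Y}(\mathbf y)$ and $P^\tau_{\mathbf Y}(\mathbf y)$. If the solver breaks down, the numerical likelihood is set to zero. Throughout, $\tau$ is sufficiently small, and constants $c,C>0$ do not depend on $\tau$ or $\theta$.

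Section 2 describes the solver and proves convergence. Section 3 studies its failure. Bayes factors are treated in Section 4 and examples in Section 5.

## 2 Adaptive solvers from a Bayesian inverse problem point of view

**Assumption 1.** The functions $F$ and $X_0$ are real analytic, and $X_\theta$ exists on $[0,T]$ for every $\theta\in\Theta$.

The solver uses explicit Runge–Kutta formulas of orders $p\ge3$ and $p-1$, and advances with the first. Consider a trial step $h$ from $(t,x)$. The difference of the two results, divided by a positive analytic weight, has the form $h^pe(t,x,h)$ with $e$ analytic. The weight 1 gives absolute error control.

Put $\mathrm{err}=h^p|e|/\tau$. The tr's accepted if $\mathrm{err}\le1$; otherwise the solver stays at $(t,x)$. In both cases the next trial has length
$$h\,\min\{R,\max\{r,\;s\cdot\mathrm{err}^{-1/p}\}\},\qquad 0<r<s<1<R. \tag{1}$$
This is the standard controller (Hairer et al., 1993, Section II.4). Typical values are $(r,s,R)=(0.2,0.9,10)$. The first trial is any fixed positive multiple of $\tau^{1/p}$. Output between mesh points is obtained by a shortened step, which does not alter the mesh.

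We call a trial *clipped* if the factor in (1) is $r$ or $R$. Set
$$\varepsilon=s\tau^{1/p},\qquad \eta=\tau^{1/(p+1)} .$$
An unclipped trial has length $\varepsilon|e|^{-1/p}$, where $e$ belongs to the preceding trial.

Label a point $(t,x)$ by $(t,a)$ if it lies on the exact solution with initial value $X_0+a$. An accepted step then reads
$$t\mapsto t+h,\qquad a\mapsto a+h^{p+1}\ell(t,a,h), \tag{2}$$
with $\ell$ analytic. If $a^\tau(t)$ is the label of the numerical solution, then
$$X^\tau_\theta(t)-X_\theta(t)=J(t)a^\tau(t)+O(|a^\tau(t)|^2),$$
where $J(t)$ is the invertible derivative of the flow. Suppressing $\theta$, define
$$\psi(t)=e(t,0,0),\qquad \chi(t)=\partial_he(t,0,0),\qquad \ell(t)=\ell(t,0,0).$$
A prime denotes $d/dt$. When $\psi$ has no zero, the next lemma is the classical proportionality to the tolerance.

**Lemma 1.** *Under Assumption 1, suppose that $\psi'\ne0$ at every zero of $\psi$ in $[0,T]\times\Theta$. Suppose that no accepted step exceeds $H\eta$, where $1\le H\le\eta^{-1/2}$. Then the solver reaches $T$, and for $t\le T$,*
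$$|a^\tau(t)|\le CH^{p+1}\tau\int_0^T\frac{dv}{|\psi(v)|+\eta}\le CH^{p+1}\tau\log\frac1\tau, \tag{3}$$
$$a^\tau(t)=s^p\tau\int_0^t\frac{\ell(v)}{|\psi(v)|+\eta}\,dv+O(H^{p+1}\tau). \tag{4}$$
*For fixed $H$, and a fixed $\theta$ for which $\psi$ has no zero, the remainder in (4) is $o(\tau)$.*

*Proof.* By (2), $|a|\le C(H\eta)^p\le\eta$. All trials are at most $RH\eta$, so they are well defined. Trials below $c\varepsilon$ are accepted and lengthened, so the solver reaches $T$.

By compactness, for small $\lambda$ the set $\{|\psi|\le\lambda\}$ lies in a bounded number of intervals of length $C\lambda$. Hence
$$\int_0^T(|\psi|+\eta)^{-1}\le C\log(1/\tau),\qquad \int_0^T(|\psi|+\eta)^{-2}\le C/\eta .$$
Throughout a trial step, $|e-\psi|\le CH\eta$. An accepted step therefore satisfies $h^p(|\psi|+\eta)\le CH^{p+1}\tau$, which gives (3).

Take $\lambda=C_1H\eta$ with $C_1$ large, and discard the steps that meet the corresponding intervals. The others form a bounded number of consecutive strings. Within a string, the trial following an accepted step $h$ is
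$$\min\big\{Rh,\ \varepsilon|\psi|^{-1/p}\big(1+O(H\eta/|\psi|)\big)\big\}.$$
It is accepted because $s<1$. Once the second entry is the minimum, it remains so because $R>1$.

Discard also the first step of each string and the geometrically growing steps that follow it. All discarded steps occupy time $O(H\eta)$, so they contribute $O(H^{p+1}\tau)$ to either side of (4). The remaining steps give the integral in (4), up to
$$CH\eta\tau\int_0^T(|\psi|+\eta)^{-2}=O(H\tau).$$
The shortened output step contributes $O(H^{p+1}\tau)$. If $\psi$ has no zero, all steps are $O(\varepsilon)$, and these remainders are $O(\varepsilon^{p+1}+\eta\tau)$. ∎

**Theorem 1 (convergence).** *Under Assumption 1, suppose that at every zero of $\psi$ in $[0,T]\times\Theta$,*
$$\psi'+\lambda\chi\ne0\qquad\text{for all }\lambda\in[0,R-1]. \tag{C}$$
*Then all accepted steps are at most $C\eta$. Consequently (3) and (4) hold with $H$ bounded, and*
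$$\sup_{\theta\in\Theta}\ \sup_{t\le T}|X^\tau_\theta(t)-X_\theta(t)|\le C\tau\log(1/\tau).$$

*Proof.* Otherwise, along a sequence with $\tau\to0$, some accepted step exceeds $H\eta$, where $H\to\infty$ and $H\le\eta^{-1/2}$. Let $h_n$ be the first such step. It is not the initial step, and $h_{n-1}<h_n\le Rh_{n-1}$.

Both steps were accepted, so
$$e(t_j,a_j,h_j)=O(\tau/h_n^p)=o(h_n),\qquad j=n-1,n.$$
Moreover $h_n\to0$, $a_n\to0$ and $a_n-a_{n-1}=o(h_n)$. Pass to a subsequence on which $\theta$, $t_n$ and $h_n/h_{n-1}-1$ converge, and call the last limit $\lambda$. At the limit point, $\psi=0$. Subtracting the two estimates and dividing by $h_{n-1}$ gives $\psi'+\lambda\chi=0$, contrary to (C). ∎

## 3 Passage through a zero of the error estimate: theoretical aspects

For a scalar equation, (C) fails at a simple zero exactly when $\chi\ne0$ and $1-\psi'/\chi\in(1,R]$. We study this case, leaving out the endpoint.

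**Assumption 2.** The dimension is $m=1$. For each $\theta\in\Theta$, the function $\psi$ has exactly one zero $t_*$ in $[0,T]$. It lies in $(0,T)$, $\chi(t_*)\neq0$, and
$$\rho:=1-\psi'(t_*)/\chi(t_*)\in(1,R).$$

Assumptions 1 and 2 hold throughout this section.

### 3.1 The limit dynamics and its incoming curve

In the proofs we measure time from $t_*$, and choose the sign of $e$ so that $\psi>0$ before the zero. With $K=|\psi'(t_*)|$ and $b=1/(\rho-1)$,
$$e(t,a,h)=K(bh-t)+O(|a|+t^2+h^2). \tag{5}$$
Put
$$\kappa=(\varepsilon^p/K)^{1/(p+1)}\asymp\eta,\qquad z=h^pe/\varepsilon^p .$$
A trial is accepted when $|z|\le s^{-p}$, and the unclipped factor in (1) is $|z|^{-1/p}$.

Measure $t$ and $h$ in units of $\kappa$, and let $\tau\to0$ with $a=o(\kappa)$. This gives the *limit dynamics*, in which
$$u=bh-t,\qquad z=h^pu .$$
One trial sends $t$ to $t$ or $t+h$, and sends $h$ to $rh$, $Rh$ or $(\pm u)^{-1/p}$. Each of these *trial maps* has a rational left inverse. The *regular step* $(t,h)\mapsto(t+h,u^{-1/p})$ has the inverse
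$$g(t,h)=\Big(\frac{bt-h^{-p}}{1+b},\ \frac{t+h^{-p}}{1+b}\Big).$$
Along regular steps,
$$u_n=h_{n+1}^{-p},\qquad u_{n+1}-u_n=b(h_{n+1}-\rho h_n). \tag{6}$$

Let $\Sigma=\{\zeta\neq0:|\arg\zeta|<\pi/4\}$.

**Lemma 2.** *For each $\zeta\in\Sigma$ there is exactly one sequence of regular steps $(t_{-j},h_{-j})_{j\ge0}$, with principal roots, such that $t_0=-\zeta$, $h_{-j}\in\overline\Sigma$ and $|h_{-j}|\asymp(1+j)^{-1/(p+1)}$. It is holomorphic in $\zeta$ and real for real $\zeta$. Both $h_0$ and $h_{-1}$ equal $\zeta^{-1/p}(1+O(|\zeta|^{-1-1/p}))$ as $\zeta\to\infty$.*

*Proof.* The equations are
$$h_{-j}=\big(\zeta+h_{-1}+\dots+h_{-j}+(1+b)h_{-j-1}\big)^{-1/p}.$$
The right side maps the stated class of sequences into itself. For numbers in $\overline\Sigma$, the sum of the moduli is at most $\sqrt2$ times the modulus of the sum. In the variables $\log h_{-j}$, with the supremum distance, the map is therefore a contraction with factor $\sqrt2/p$. This gives existence, uniqueness and holomorphy. The equations also give $|h_{-j}|\le C|\zeta|^{-1/p}$, and the expansion follows. ∎

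We call $\Gamma=\{(-\zeta,h_0(\zeta)):\zeta\in\Sigma\}$ the *incoming curve*. By uniqueness, $g(\Gamma)\subset\Gamma$. In the coordinate $\nu=\frac p{p+1}\zeta^{1+1/p}$, the map $g$ is $\nu\mapsto\nu+1+O(1/\nu)$.

Let $S$ be the Riemann surface obtained by continuing $\Gamma$ analytically in every possible way, including poles and algebraic branch points. Its points are the irreducible germs of curves in $\mathbb P^1\times\mathbb P^1$ that can be reached from $\Gamma$. This is the analytic configuration of Weierstrass (Weyl, 1955). If a nonconstant pair of meromorphic functions on a connected surface maps some arc into $\Gamma$, it lifts to a holomorphic map into $S$. In particular, $g$ induces a holomorphic map $S\to S$.

**Proposition 1.** *For every $b>0$ and $p\ge3$, the surface $S$ is hyperbolic, that is, covered by the disc.*

We use two classical theorems.

* *Cartan's second main theorem* (Cartan, 1933; Ru, 2001). Consider a holomorphic curve $\mathbb C\to\mathbb P^2$ contained in no line, with characteristic function $\mathcal T$. Let $N_1,\dots,N_4$ count its intersections with four lines in general position, and let $N_W$ count the zeros of its Wronskian. Then $N_i\le\mathcal T+O(1)$, and $\mathcal T\le\sum_iN_i-N_W+o(\mathcal T)$ along a sequence of radii tending to infinity.
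* *Fatou's theorem* (Milnor, 2006, Section 10). A rational map of degree at least two, with local form $v\mapsto v+O(v^{k+1})$ at a fixed point, has at least $k$ disjoint parabolic basins there. Each contains a critical point.

*Proof.* **Step 1: a parametrization.** In the coordinate $\nu$, Cauchy's estimate gives $g'=1+O(\nu^{-2})$ for $|\arg\nu|\le\pi/4$. Fix a large real $\nu_1$. The differences $g^n(\nu)-g^n(\nu_1)$ converge to a Fatou coordinate, whose derivative is $1+O(1/\nu)$. Its inverse is a holomorphic map $\Pi:\mathcal D\to\Gamma$, where $\mathcal D$ is a real translate of $\{|\arg w|<\pi/8\}$. This map is real on the real axis and satisfies
$$g(\Pi(w))=\Pi(w+1).$$
Along the positive axis, $t\to-\infty$, $h\to0$ and $h(w-1)/h(w)\to1$.

We try to extend $\Pi$ to the left by $\Pi(w-1)=(t+h,u^{-1/p})(w)$. This extends it meromorphically from $\mathcal D-k$ to $\mathcal D-k-1$, provided every zero and pole of $u$ in $\mathcal D-k$ has order divisible by $p$.

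**Step 2: the extension must stop.** Otherwise $t$ and $h$ are meromorphic on $\mathbb C$. Write $h_i(w)=h(w-i)$. By (6), the functions
$$\varphi_1=(1+b)h_0,\quad \varphi_2=-bh_1,\quad \varphi_3=-h_1^{-p},\quad \varphi_4=h_2^{-p}$$
sum to zero. The first three are linearly independent. Indeed, along the positive axis only $\varphi_3$ is unbounded, and a constant ratio $h_1/h_0$ would equal 1, contradicting $h\to0$. We thus have a nondegenerate curve in $\mathbb P^2$ and four lines $\{\varphi_i=0\}$ in general position.

Follow the points $w,w-1,w-2,\dots$, starting far to the right. The values of $t$ and $h$ are finite, with $h\ne0$, up to and including the first zero of $u$. At the next point $t$ is finite and $h$ has a pole. Then $u$ has a pole of the same order, so this order is $pj$ for an integer $j\ge1$. At all later points, $t$ has a pole of order $pj$ and $h$ has a zero of order $j$.

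The possible intersections with the four lines are therefore as follows.

| Type of point | Multiplicities $(m_1,m_2,m_3,m_4)$ | Bound on $\sum m_i-\operatorname{ord}W$ |
|---|---|---|
| pole of $h_2$ | $(0,0,0,p^2j)$ | 2 |
| pole of $h_1$ | $(pj,0,p(p+1)j,0)$ | 3 |
| pole of $h_0$ | $(0,(p+1)j,0,0)$ | 2 |
| zero of $h_0$ | $((p+1)j,(p+1)j,0,0)$ | 2 |

For the last column, a basis with vanishing orders $0<\alpha<\beta$ has a Wronskian $W$ of order $\alpha+\beta-3$. In the last row, a combination of $\varphi_1$ and $\varphi_2$ vanishes to higher order than either.

In every row, the last entry is at most $\frac{2m_2}{p+1}+\frac{3m_3}{p(p+1)}+\frac{2m_4}{p^2}$. Cartan's theorem gives
$$1\le\frac2{p+1}+\frac3{p(p+1)}+\frac2{p^2}\le\frac{35}{36},$$
a contradiction.

Thus the order of $u$ at some point of $S$ is not divisible by $p$. Continuing $(t+h,u^{-1/p})$ to that point gives a preimage of it under $g$ in $S$. Since $u\circ g=h^{-p}$, this preimage is a critical point of $g$.

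**Step 3: excluding the other surfaces.** Suppose that $S$ is not hyperbolic. The plane map $g$ is a linear isomorphism composed with $(t,h)\mapsto(t,h^{-p})$. Its generic fibres on $S$ are therefore the orbits of a cyclic group: the multiplications of $h$ by those $p$th roots of unity that preserve $S$.

Nonconstant self-maps of finite degree of a torus or of $\mathbb C^*$ have no critical points. So $S$ is $\mathbb C$ or $\mathbb P^1$, and $g$ is a rational map of degree $D\ge2$. Being a quotient by a cyclic group, it has exactly two critical points on the sphere.

We claim that the path $\Pi(w)$, $w\to+\infty$, is relatively compact in $S$. Only $S=\mathbb C$ needs an argument, and then $g$ is a polynomial. The maps $g^n\circ\Pi$ form a normal family, because they take values in $\{-t\in\Sigma\}$, which omits an open set. If one point of $\Pi(\mathcal D)$ escaped to infinity, all would. The Green function of $g$, composed with $\Pi$, would then be a positive harmonic function $G$ on a sector with $G(w+1)=DG(w)$. Harnack's inequality forbids this. Hence the path lies in the filled Julia set, which is compact.

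The limit set of the path is connected and consists of poles of $t$. It is therefore a single point, fixed by $g$. Choose a coordinate $v$ there with $t=-v^{-k}$. Since $h^pt\to-1$, the integer $k$ is a multiple of $p$. Consequently
$$(t\circ g)/t=1+O(|t|^{-1-1/p})=1+O(v^{p+1}).$$
The path lies on a ray in the $v$ plane and is mapped into itself, so $g(v)=v+O(v^{p+2})$. Fatou's theorem now requires $p+1>2$ critical points, a contradiction. ∎

### 3.2 Runs of long steps

Call a step *long* if $|bh/t-1|\le1/2$ and $|z|\le s^{-p}$. Let
$$\Omega=\{\pm r^{kp}:k\in\mathbb N\cup\{0\},\ Rr^k\ge1\}.$$
A *run* with word $\omega\in\Omega^n$ is a sequence of long steps $h_0,\dots,h_n$, linked by (2), such that
$$z_j=\omega_j\,(h_j/h_{j+1})^p,\qquad 0\le j<n. \tag{7}$$
The letter $\pm r^{kp}$ describes an unclipped proposal followed by $k$ rejections with factor $r$. In the next lemma $t_0,a_0$ may be complex, and $\theta,\varepsilon$ may be slightly complex.

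**Lemma 3.** *For $\Lambda$ large and $\delta_0$ small, put $\gamma=\delta_0+\Lambda^{-p-1}$. Suppose that $|t_0|>\Lambda|\kappa|$, $|a_0|\le|t_0|^2$ and $|\rho^nt_0|\le\delta_0$.*

*(a) Any consecutive long steps $h_0,\dots,h_n$ satisfy*
$$t_j=\rho^jt_0(1+O(\gamma)),\qquad bh_j/t_j=1+O(\gamma),\qquad h_{j+1}/h_j=\rho+O(\gamma).$$

*(b) For each $\omega\in\Omega^n$ there is exactly one run with $z_n=1$. Its first step $L^n_\omega(t_0,a_0)$ is holomorphic in all the data, and real for real data.*

*(c) Every run with the same word and starting point satisfies*
$$|h_0-L_\omega^n(t_0,a_0)|\le C|t_0|e^{-cn^2}.$$

*(d) In the limit dynamics, each infinite word and each $|t_0|>\Lambda$ determine exactly one infinite run. Its first step $L_\omega(t_0)$ is holomorphic. If $\tau\to0$, $n\to\infty$, and $\theta$, $t_0/\kappa$ and the words converge, then $L^n_\omega/\kappa$ tends to the corresponding value of $L_\omega$.*

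*Proof.* Let $|z|\le s^{-p}+1$, $|a|\le|t|^2$ and $\Lambda|\kappa|<|t|\le2\delta_0$. By (5) and Rouché's theorem, the equation $h^pe=\varepsilon^pz$ has exactly one root with $|bh/t-1|\le1/2$. This root is holomorphic in the data, and
$$bh/t=1+O\big(|t|+|\kappa/t|^{p+1}\big).$$
The step (2) preserves $|a|\le|t|^2$. Since $|t_j|$ grows geometrically, the errors sum to $O(\gamma)$. This proves (a).

We may thus regard $h_j$ as a holomorphic function of freely prescribed values $z_0,\dots,z_j$. Then
$$(h_j/h_{j+1})^p=\rho^{-p}+O(\gamma_j),\qquad \gamma_j=\gamma|\rho|^{-\min(j,n-j)} .$$
On the polydisc of radius $s^{-p}$, the right side of (7) has modulus below 1. By Cauchy's estimate, it is $C\gamma_j$-Lipschitz in $(z_0,\dots,z_{j+1})$ for the supremum norm. If $C\gamma\le1/2$, the contraction principle proves (b).

For two runs, let $d_j$ be the distance between their values of $z_j$. We have $d_j\le C\gamma_j\max_{i\le j+1}d_i$, and induction gives $d_j\le C\gamma_jd_{j+1}$. Therefore $d_0\le C\prod_{j<n}(C\gamma_j)\le Ce^{-cn^2}$, which proves (c).

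In the limit dynamics the term $O(|t|)$ is absent, so the same contraction works on infinite sequences. Every limit point of rescaled finite runs is an infinite run, and uniqueness gives (d). ∎

We call the graph of $L_\omega$ a *leaf*.

**Lemma 4.** *No finite composition of trial maps sends a nondegenerate real arc of $\Gamma$ into a leaf.*

*Proof.* Suppose that one does, and choose two distinct points of the arc. Follow their runs for $n$ steps. They arrive on the leaf of the shifted word, at abscissas $t_n,\tilde t_n$. By Lemma 3(a), these tend to infinity with a positive ratio bounded above and below.

A rational map undoes all these steps. Restricted to the shifted leaf, it lifts to a holomorphic map $\{|t|>\Lambda\}\to S$, which sends $t_n,\tilde t_n$ to the two chosen points. The hyperbolic distance between $t_n$ and $\tilde t_n$ in $\{|t|>\Lambda\}$ tends to zero. By Proposition 1 and the Schwarz–Pick lemma, the two points coincide. ∎

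Let $L$ be the leaf function of the word $(1,1,\dots)$.

**Lemma 5.** *Every real arc of $\Gamma$ that has length at least 3 in $\nu$, and lies sufficiently far out, has an interior point $\zeta_*$ with the following properties. Its regular orbit satisfies $1<h_{n+1}/h_n<\rho$ for all $n$. For some $k$ with $t_k>2\Lambda$, the function $\zeta\mapsto h_k-L(t_k)$ changes sign at $\zeta_*$.*

*Proof.* Let $N(\zeta)$ be the first index with $z_N\le\rho^{-p}$, possibly infinite. Far out on $\Gamma$ we have $z_n>\rho^{-p}$ for $n\le0$, so applying $g$ increases $N$ by one. For $n<N$ we have $h_{n+1}<\rho h_n$. By (6), $u_n$ then decreases, so also $h_{n+1}>h_n$.

*The parity of $N$ is locally constant where $N$ is finite.* This is clear if $z_N<\rho^{-p}$. If $z_N=\rho^{-p}$, then (6) gives
$$h_{N+2}=h_{N+1}=\rho h_N,\qquad z_{N+1}=1,\qquad z_{N+2}=1-h_{N+1}^{p+1}.$$
On the other hand,
$$z_N=1-h_N^p\big((1+b)h_{N-1}-bh_N\big)\ge1-h_N^{p+1}>z_{N+2}.$$
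At nearby points the first index is therefore $N$ or $N+2$.

*The set $\{N=\infty\}$ is closed and discrete.* It is closed by the previous paragraph. On it, $t_n\to\infty$ while $u_n$ is positive and decreasing. The orbit is therefore an infinite run from some index $k$ on, and $k$ can be chosen locally uniformly. The analytic function $h_k-L(t_k)$ vanishes at such points. By Lemma 4, its zeros are isolated.

Since $g$ reverses the parity, the arc has an interior point $\zeta_*$ with $N=\infty$ and with different parities on its two sides.

It remains to relate the parity to the sign of $\Delta_n=h_n-L(t_n)$. By Lemma 3(a) and Cauchy's estimate, $L$ increases on $(2\Lambda,\infty)$. It also satisfies $bL(t)-t=L(t+L(t))^{-p}$. If $k\le n<N$ and $\Delta_n>0$, then
$$h_{n+1}<L(t_n+L(t_n))<L(t_{n+1}).$$
The inequalities reverse if $\Delta_n<0$, so the signs alternate.

On the leaf the steps increase, so (6) gives $z>\rho^{-p}$ there. The same inequality holds above the leaf. Hence $\Delta_N<0$, and $\Delta_k$ has the sign $(-1)^{N-k+1}$. ∎

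### 3.3 Approaching the zero

In the original time variable, define
$$I(\theta)=\int_0^{t_*}|\psi(t)|^{1/p}\,dt .$$
The solver takes about $I/\varepsilon$ steps to reach the zero.

Starting from real values $(\theta_1,\varepsilon_1)$, a *phase family* changes $I/\varepsilon$ by a complex amount $\xi$, with $|\xi|\le c/\varepsilon_1$. It does so in one of two ways. Either $\varepsilon$ varies and $\theta$ is fixed, or $\varepsilon$ is fixed and $\theta$ varies along the $I$-axis of a fixed analytic chart having $I$ as a coordinate. The second way is available where $\nabla I\ne0$.

Since $\psi\ne0$ at the initial time, a bounded number of trials leads to an accepted step with an unclipped successor. We call the decisions taken up to then the *starting pattern*. There are finitely many patterns. The formulas of each define a state holomorphic in $(\theta,\varepsilon)$ near $\Theta\times\{0\}$. For fixed $\theta$, the pattern is constant for small $\tau$, since each decision depends on the sign of a function analytic in $\varepsilon$ at zero.

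**Lemma 6.** *Fix a phase family and a starting pattern, and continue with the formulas for accepted, unclipped steps. There is an index $n$ with the following properties.*

* *The pair $(t_n,h_n)/\kappa$ is holomorphic and uniformly bounded on $|\xi|<10$. There $a_n=O(\tau\log(1/\tau))$, and all earlier steps are $O(\eta)$.*
* *For real $\xi$ at which the pattern occurs, this is the actual state of the solver.*
* *Every limit as $\tau\to0$ maps $[-5,5]$ diffeomorphically onto a real arc of $\Gamma$ of length at least 9 in $\nu$. This arc can be placed as far out as desired.*

*Proof.* Use the coordinate $\nu=\varepsilon^{-1}\int_t^0\psi^{1/p}$, with time measured from $t_*$. It is holomorphic and invertible in a thin sector around the part of the negative axis that we use, and $|\nu|\asymp|t/\kappa|^{1+1/p}$. While $\nu_j$ is large and stays in the corresponding sector, Taylor's formula and induction give
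$$h_j=\varepsilon\psi(t_j)^{-1/p}\big(1+O(1/\nu_j)\big),\qquad \nu_{j+1}=\nu_j-1+E_j,\qquad E_j=O(1/\nu_j). \tag{8}$$
Here $|h_j|^{p+1}\asymp\tau/|\nu_j|$. Thus $a_j=O(\tau\log(1/\tau))$, which is negligible compared with $h_j$.

Put $\nu_j^0=\nu_j(0)$, and choose $c_1$ small and then $\Lambda_0$ large. We claim that, as long as $\nu_n^0\ge\Lambda_0$,
$$|\nu_n(\xi)-\nu_n^0-\xi|\le C|\xi|/\nu_n^0\qquad\text{for }|\xi|\le c_1\nu_n^0 . \tag{9}$$
At the end of the starting pattern, $\nu=I/\varepsilon+O(1)$, so (9) follows from the Schwarz lemma.

If (9) holds for all $j<n$, it keeps these $\nu_j(\xi)$ in the sector. Then (8) and the Schwarz lemma give
$$|E_j(\xi)-E_j(0)|\le C|\xi|/(\nu_j^0)^2,$$
with a constant independent of the one in (9). Summing over $j$ proves (9) at $n$.

Stop when $\nu_n^0\in[\Lambda_0,\Lambda_0+2]$. For real $\xi$ we have $z_j=1+O(1/\nu_j)$, so the steps are indeed accepted and unclipped. In any limit, the preceding rescaled steps form a sequence of the kind described in Lemma 2. The limit therefore lies on $\Gamma$. By (9) and Cauchy's estimate, $d\nu_n/d\xi$ is close to 1. ∎

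### 3.4 Failure of convergence

**Theorem 2 (failure).** *Under Assumptions 1 and 2, let $\theta\in\Theta$ satisfy $\ell(t_*)\ne0$. Then, for every $t\in(t_*,T]$,*
$$\limsup_{\tau\to0}|X_\theta^\tau(t)-X_\theta(t)|>0 .$$

*Proof.* Use phase families that vary $\varepsilon$, along a sequence $\varepsilon_1\to0$ for which the limit in Lemma 6 exists. The starting pattern is eventually constant.

Lemma 5 gives an index $k$ and a short interval $[\xi_-,\xi_+]$ with three properties in the limit dynamics. The first $k$ step ratios lie strictly between 1 and $\rho$. We have $t_k>2\Lambda$. Finally, $h_k-L(t_k)$ has opposite signs at the endpoints.

For small $\tau$, the solver also takes these $k$ steps without rejection or clipping. Call the resulting state $(t_0,a_0,h_0)$. It is continuous in $\xi\in[\xi_-,\xi_+]$, with $t_0\asymp\eta$ and $a_0=o(\eta^2)$.

Fix a small $\delta\le\delta_0$. Let $n$ be the largest integer with $\rho^nt_0\le\delta$ throughout the interval. Then $n\to\infty$ and $\rho^nt_0\asymp\delta$. By Lemma 3(d), the function
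$$h_0-L^n_{(1,\dots,1)}(t_0,a_0)$$
has opposite signs at $\xi_\pm$. It therefore vanishes at some $\xi$.

At that tolerance the solver follows the whole run. Indeed, $0<z_j\le1$ ensures acceptance, and the ratios $\rho+O(\gamma)$ lie in $(1,R)$, so there is no clipping. The last step has size $h_n\asymp\delta$, and
$$a_{n+1}=\big(\ell(t_*)+O(\delta)\big)\sum_{j=0}^nh_j^{p+1}+o(1).$$
Hence $|a_{n+1}|\asymp\delta^{p+1}$.

Since $z_n=1$, the next trial again has length $h_n$, and $bh_n/t_{n+1}=1/\rho+O(\gamma)<1$. By (5), this trial and all shorter ones have $|e|\ge c\delta$. They are rejected until their length is $O_\delta(\varepsilon)$.

From there to the final time, $|\psi|\ge c\delta$. By induction, all later steps are $O_\delta(\varepsilon)$, and together they change $a$ by $O_\delta(\tau)$. The error thus remains of order $\delta^{p+1}$ at all times beyond $t_*+C\delta$. Choose $\delta$ so that these include the given $t$. ∎

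The hypotheses of Theorem 2 persist under small perturbations of $F$ and $X_0$. Consider a scalar equation with one simple interior zero and $\ell(t_*)\neq0$. Theorems 1 and 2 decide its convergence in every case except $\rho=R$.

### 3.5 The probability of failure

**Assumption 3.** For every $\theta\in\Theta$ and every integer $k\ge1$, $\rho(\theta)\ne Rr^k$. The prior has a bounded density, and $\nabla I\ne0$ on $\Theta$.

The condition on $\nabla I$ is what we mean by saying that the parameter moves the mesh.

**Theorem 3 (rarity).** *Under Assumptions 1–3, for $1\le H\le\eta^{-1/2}$, the prior probability that some accepted step exceeds $H\eta$ is at most*
$$C\exp\big(-c(\log H)^2\big).$$
*The same bound holds for fixed $\theta$ and a tolerance drawn uniformly from $[\tau,2\tau]$. In that case, only the condition on $\rho$ in Assumption 3 is needed.*

*Proof.* We may assume that $H$ is large. Follow the solver up to its first accepted step exceeding $H\eta$. Until then, all trials are $O(\eta^{1/2})$ and $a=o(\eta)$.

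**Step 1: crossing the zero.** Start from the state in Lemma 6, and continue to the first mesh point $t_0\ge2\Lambda\kappa$. Let $h_0$ be the step accepted from it.

By (5), accepted steps in this region are at most $C\kappa$. Trials below $c\kappa$ are lengthened, and each rejection shortens a trial by a factor at most $s$. Thus all trials are of order $\kappa$, and their number is bounded. Together with the start, only finitely many patterns of decisions are possible. Also $t_0\asymp\kappa$ and $a_0=o(\kappa^2)$.

**Step 2: a large step requires a run.** Beyond $t_0$, an accepted step that is not long has $|e|\ge ct$. This follows from (5) near the zero, and from Assumption 2 elsewhere. Such a step satisfies $h\le C\varepsilon t^{-1/p}$. It is $O(\eta)$ and, for $\Lambda$ large, so much smaller than $t$ that its successor cannot be long.

It follows that $h_0,\dots,h_n$ are all long, where $n=\lfloor c\log H\rfloor$. A rejected trial between $h_j$ and $h_{j+1}$ has length at least $h_{j+1}/s$. By Lemma 3(a), it satisfies $bh-t\ge ct$, and so $|z|\ge c\Lambda^{p+1}$. Each such rejection therefore uses the factor $r$.

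The first trial after $h_j$ cannot be $Rh_j$. Otherwise $Rr^k=\rho+O(\gamma)$ for some $k\ge0$, which is impossible for small $\gamma$. It cannot be $rh_j$ either, since $h_j$ was accepted. Thus (7) holds. By Lemma 3(c), for one of at most $C^n$ words,
$$\Delta:=\big(h_0-L^n_\omega(t_0,a_0)\big)/\kappa\quad\text{satisfies}\quad|\Delta|\le Ce^{-cn^2}. \tag{10}$$

**Step 3: the measure of (10).** Cover $\Theta$ by finitely many charts having $I$ as a coordinate, and cut their $I$-lines into intervals of length $2\varepsilon$. By Fubini's theorem, it suffices to bound the measure of failing $\xi\in[-1,1]$, uniformly over phase families. A random tolerance reduces to the same question.

Fix a word, a pattern, and a real $\xi_1$ at which this pattern occurs. During the crossing, unclipped formulas are used only when $R^{-p}\le|z|\le r^{-p}$, so $u$ is bounded away from zero there. The formulas of the pattern therefore define $\Delta$ as a uniformly bounded holomorphic function on a disc $|\xi-\xi_1|<r_1$, with $r_1$ fixed.

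For large $n$, the supremum of $|\Delta|$ on the real interval $|\xi-\xi_1|\le r_1/4$ is bounded below, uniformly. Otherwise, take a sequence on which it tends to zero and $n\to\infty$. This forces $\tau\to0$. Pass to a subsequence with a fixed pattern and with convergent parameters, words and functions. By Lemmas 3(d) and 6, a composition of trial maps then sends an arc of $\Gamma$ into a leaf. This contradicts Lemma 4.

Jensen's formula now bounds the number of zeros of $\Delta$ in $|\xi-\xi_1|<3r_1/4$. Dividing them out and applying Harnack's inequality gives $\alpha>0$ such that
$$\operatorname{meas}\{\xi\in\mathbb R:|\xi-\xi_1|\le r_1/4,\ |\Delta(\xi)|\le v\}\le Cv^\alpha .$$
A bounded number of these intervals cover the set where the pattern occurs. Summing over patterns and words gives $C^ne^{-c\alpha n^2}\le Ce^{-c'n^2}$. ∎

## 4 Comparing the exact and adaptive models through Bayes factors

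Write $\mathbb E_{\mathbf y}$ for expectation under the exact posterior. Let $f_i$ and $\nabla f_i$ be the value and the gradient in $x$ of $f$ at $(X_\theta(T_i),\theta)$. Put
$$V(t,\theta)=\sigma^{-2}\sum_{i:\,T_i>t}(y_i-f_i)\,\nabla f_i\cdot J(T_i)\ell(t).$$

**Theorem 4 (Bayes factors).** *Suppose that Assumption 1 holds, together with either condition (C) or Assumptions 2 and 3. For each $\mathbf y$, the total variation distance between the exact and numerical posteriors is $O(\tau\log(1/\tau))$, and*
$$\frac{P^\tau_{\mathbf Y}(\mathbf y)}{P_{\mathbf Y}(\mathbf y)}=1+s^p\tau\,\mathbb E_{\mathbf y}\int_0^T\frac{V}{|\psi|+\eta}\,dt+O(\tau). \tag{11}$$

*(i) If (C) holds and $\mathbb E_{\mathbf y}\int_0^T|\psi|^{-1}dt<\infty$, the ratio is $1+(B_1+o(1))\tau$, where*
$$B_1=s^p\,\mathbb E_{\mathbf y}\int_0^T\frac V{|\psi|}\,dt .$$

*(ii) Suppose that $m=1$ and that, for prior almost every $\theta$, $\psi$ is nonzero at time $0$ and at the observation times. Then the ratio is $1+(B_2+o(1))\tau\log(1/\tau)$, where*
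$$B_2=\frac{2s^p}{p+1}\,\mathbb E_{\mathbf y}\sum_{t\in[0,T]:\,\psi(t)=0}\frac{V(t,\theta)}{|\psi'(t)|}.$$

*Proof.* Let $H(\theta)\ge1$ be the least number such that all accepted steps are at most $H(\theta)\eta$. By Theorem 1 or Theorem 3, the event $H>\eta^{-1/2}$ has prior probability $O(\tau^2)$. On its complement, every moment of $H$ is bounded uniformly in $\tau$. Both likelihoods are bounded, so the exceptional event is negligible.

On the complement, Taylor's formula shows that the ratio of the numerical to the exact likelihood is
$$1+\sigma^{-2}\sum_i(y_i-f_i)\,\nabla f_i\cdot J(T_i)a^\tau(T_i)+O\big(\max_i|a^\tau(T_i)|^2\big).$$
Integrate against the exact posterior. The bound (3) gives the total variation estimate and makes the quadratic term $O(\tau^2\log^2(1/\tau))$. The expansion (4) gives (11).

In case (i), $\psi$ has no zero for almost every $\theta$. The last assertion of Lemma 1 gives the pointwise limit of $a^\tau/\tau$, and (3) supplies an integrable bound.

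In case (ii), a simple zero contributes
$$\frac{2V}{|\psi'|}\log(1/\eta)+O_\theta(1)$$
to the integral in (11). That integral is uniformly $O(\log(1/\tau))$, so dominated convergence applies. ∎

Three comments follow from this result.

* The integrability in (i) holds if $m\ge2$, the prior density is bounded, and $0$ is a regular value of $(t,\theta)\mapsto\psi$. In case (i), the exact marginal can be extrapolated by regression on $\tau$. In case (ii), the leading regressor is $\tau\log(1/\tau)$.
* The logarithm cannot be removed in general. The function $P_{\mathbf Y}B_2$ is analytic in $\mathbf y$. Its integral against $y_i$ is the prior mean of the coefficient of $\tau\log(1/\tau)$ in the error of $f_i$, as given by (4). If one such mean is nonzero, then $B_2\ne0$ for almost every $\mathbf y$.
* If $\psi'\neq0$ at all zeros of $\psi$, compactness shows that (C) holds once $R$ is close enough to 1. Lowering the maximal growth factor therefore restores uniform convergence.

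## 5 Examples

We use absolute error control and $(r,s,R)=(0.2,0.9,10)$. The values of $t_*$ and $\rho$ are the same for every weight.

### 5.1 Logistic and von Bertalanffy growth

Apply the pair of Bogacki and Shampine (1989), for which $p=3$, to a scalar equation $x'=F(x)$. Expanding its stages gives
$$\psi=-\tfrac1{48}\big(F_{xx}F^2+F_x^2F\big),\qquad \chi=-\tfrac1{48}\big(\tfrac{13}{24}F_{xxx}F^3+2F_xF_{xx}F^2+F_x^3F\big),$$
$$J\ell=-\tfrac1{288}\big(F_{xxx}F^3+12F_x^3F\big).$$
At a zero of $\psi$ with $FF_x\ne0$, put $q=F_{xxx}F^2/F_x^3$. Then
$$\rho=1+\frac{24(3-q)}{13q-24}.$$

The logistic equation $F=\theta x(1-x)$, $\theta>0$, is a rescaling of the first example of Capistrán et al. (2013). Its zeros are at $x=(3\pm\sqrt3)/6$, and $\rho=-2$ at both. Theorem 1 applies. For a solution starting below the first zero, (4) shows that the error between the two zeros has exact order $\tau\log(1/\tau)$.

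The von Bertalanffy equation $F=x^{2/3}-x$ has its first zero at $x^{-1/3}=(5+\sqrt7)/2$. There $q=2(1+\sqrt7)/3$, so $\rho\approx2.80$ and $\ell\ne0$. By Theorem 2, the solver does not converge on any interval that has this zero in its interior and contains no other.

### 5.2 A drug absorption model

Consider the one-compartment model with dose parameter $\theta>0$,
$$x'=-x+\theta e^{-10t},\qquad x(0)=0,\qquad T=1 .$$
Its solution is $\theta(e^{-t}-e^{-10t})/9$. We use the pair of Dormand and Prince (1980), for which $p=5$.

Let $A$ and $\mathbf c$ be its matrix and nodes. For a weight vector $\mathbf v$, put $d_{j,i}=\mathbf v^\top A^j\mathbf c^i/i!$, with powers of $\mathbf c$ taken componentwise.

For the test equation $x'=x+(\mu-1)e^{\mu t}$, $x(0)=1$, the stage derivatives are
$$\mathbf k=(\mathrm{Id}-hA)^{-1}\big(\mathbf 1+(\mu-1)e^{\mu h\mathbf c}\big).$$
The coefficient of $h^{n+1}$ in $h\,\mathbf v^\top\mathbf k$ is $\mu^2Q(\mu)$, where
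$$Q(\mu)=d_{n-1,1}+(\mu-1)\sum_{i=2}^n\mu^{i-2}d_{n-i,i}.$$
The tableau gives the following values, in units of $1/6\,480\,000$. The first two rows use the fifth order weights minus the fourth order weights. The last row uses the fifth order weights, with $1/720$ subtracted from each $d_{j,i}$.

| Term | $d_{n-i,i}$ for $i=1,\dots,n$ | $Q(1)$ | $Q(10)$ |
|---|---|---|---|
| estimate, $h^5$ | $-5238,\ -666,\ -666,\ 71$ | $-5238$ | $-7272$ |
| estimate, $h^6$ | $2106,\ -46.8,\ 258,\ -344.9,\ 19099/450$ | $2106$ | $96474.8$ |
| local error, $h^6$ | $1800,\ 0,\ 0,\ 50,\ -10$ | $1800$ | $-43200$ |

Reverse time and superpose the modes $\mu=1$ and $\mu=10$. Up to a common positive multiple of $\theta$,
$$\psi=5238e^{-t}-727200e^{-10t},\qquad \chi=2106e^{-t}-9647480e^{-10t},$$
$$J\ell=1800e^{-t}+4320000e^{-10t}>0 .$$
The only zero is $t_*=\frac19\log(727200/5238)\approx0.548$, and
$$\rho=1+9\Big(\frac{96474.8}{7272}-\frac{2106}{5238}\Big)^{-1}\approx1.70 .$$

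**Corollary 1.** *For this equation and solver, the following hold.*

*(a) For every $\theta>0$, $X^\tau_\theta(1)$ does not converge to $X_\theta(1)$ as $\tau\to0$.*

*(b) Let $y\sim\mathcal N(X_\theta(1),\sigma^2)$, with $\theta$ uniform on $[1,2]$. Then*
$$P^\tau_{\mathbf Y}(y)/P_{\mathbf Y}(y)=1+(B_2+o(1))\,\tau\log(1/\tau),$$
*and $B_2\ne0$ for almost every $y$.*

*(c) Implement the same statistical model by solving the equation with dose 1 and multiplying the output by $\theta$. Then, for almost every $y$, the Bayes factor does not tend to 1.*

*Proof.* Part (a) is Theorem 2. For (b), $I(\theta)$ is proportional to $\theta^{1/5}$, and $\rho$ is none of $2,0.4,0.08,\dots$. Assumption 3 holds, so Theorem 4(ii) and the comment on $B_2$ apply.

For (c), the proof of Theorem 2 gives a sequence of tolerances along which $X_1^\tau(1)$ tends to a finite value different from $X_1(1)$. The limiting marginal density then has a different mean from the exact one. Both densities are analytic in $y$, so they agree only on a discrete set. ∎

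## 6 Discussion

For fixed steps, convergence of the Bayes factor is deduced from convergence of the solver. For the standard adaptive controller, that premise can be false even for a linear scalar equation. Corollary 1 shows that averaging over the prior can repair the failure. It also shows that two implementations of one statistical model can behave differently, according to whether the parameter moves the mesh.

Theorem 2 concerns exact arithmetic. Away from resonance, the tolerances at which an error of order one occurs have relative measure at most $\exp(-c\log^2(1/\tau))$, so a routine convergence test is unlikely to find them. The logarithmic term is different: when its coefficient is nonzero, it is present at typical tolerances and should be included when extrapolating the marginal likelihood.

We have not treated the value $\rho=R$, the probability of failure at resonances, or intervals containing several zeros when (C) fails at one of them. The failure theorem is proved only for scalar equations and for the controller (1). Controllers with memory and variable order multistep solvers remain to be studied.
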